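# A short proof of local convergence for end-effector formations of mixed planar fully- and under-actuated manipulators

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper revisits a theorem of Peng, Jayawardhana and Xin on formation control of two-link manipulators in a horizontal plane. Some of the manipulators are passive-active (PA), i.e., their first joint has no motor. A PA manipulator that starts at rest keeps its end-effector on a curve. We fix these curves and an infinitesimally rigid desired shape. We prove that the group converges to rest in that shape if it starts near a reachable copy of it, with small velocity and with the PA manipulators at rest. The proof is one Lyapunov estimate for the length of the trajectory. It needs neither of the original Jacobian conditions, and it avoids an invalid step in the original preprint. The Łojasiewicz gradient inequality, on which it relies, is derived here from the Weierstrass preparation theorem.

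*Index Terms*—Formation control, underactuated manipulator, gradient inequality.

## I. Introduction

A group of manipulators can be steered into a formation by joining their end-effectors with virtual springs. Wu et al. [2] develop this method for fully-actuated manipulators. For a passive-active (PA) manipulator that starts at rest, Oriolo and Nakamura [3] and Lai et al. [4] show that the passive angle is a function of the actuated one. Peng et al. [1] combine these results into a controller for mixed groups. Their main theorem [1, Theorem 3.1] asserts local convergence to an infinitesimally rigid shape, provided that the PA manipulators start at rest and two Jacobian conditions hold. Their later paper [5] treats a different model, with springs at the joints.

The difficulty is that a PA end-effector does not respond to a virtual force normal to its curve, so the group might stop in a wrong shape. To exclude this, [1, Eq. (26)] equates the derivative of the potential along the curve with each of the two terms of the chain rule. The derivative is in fact their sum, and Section IV shows that the conclusion drawn from this equation can fail. We know of no other proof of the theorem. Our comments and numbering refer to the arXiv text of [1]; we have not examined the journal version.

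In this paper, we prove the theorem by bounding the distance that the joints can travel. Firstly, we write the closed loop in the actuated angles, where both types of manipulator obey the same damped gradient law. One differential inequality then shows that the solution stays near its starting point, that it converges, and that its energy tends to zero. This replaces Barbalat's lemma, the passage to the limit in the dynamics, the separate treatment of the two types and the augmented Jacobians in [1]. It also removes both Jacobian conditions, as well as the minimal rigidity used at the end of that proof.

The tools for this estimate are known. Bounding length by a gradient inequality is due to Łojasiewicz [6], and Absil and Kurdyka [7] use it to prove stability. Haraux and Jendoubi [8] adapt it to damped second-order equations by adding a cross term to the energy; see also Bégout et al. [9]. Suttner and Sun [10] use a cross term for double-integrator formations.

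Secondly, we prove the gradient inequality itself, so that the difficulty is not left to a citation. Its usual proofs rest on semianalytic or subanalytic geometry, or on resolution of singularities; see Feehan [11]. Ours is an induction by projections, as in Zariski's theory of equisingularity. The closest argument we know is that of Parusiński and Păunescu [12], who lift analytic arcs by Puiseux expansions and Whitney interpolation. We need only one arc at a time, so it suffices to follow the nearest root and apply Ostrowski's root estimates [13]. With this proof included, our argument is longer than the incomplete one in [1]. A reader who accepts the classical inequality can omit it.

Section II sets up the model and the problem. Section III recalls the controller and proves the theorem. Section IV contains the examples, Section V concludes, and the Appendix proves the gradient inequality.

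## II. Preliminaries and Problem Formulation

There are $N>1$ two-link manipulators in a horizontal plane. The first $N_1\ge1$ are fully-actuated and the other $N_2=N-N_1$ are PA manipulators.

*Notation:* We write $a\lesssim b$ if $a\le\kappa b$ for a constant $\kappa>0$ that does not depend on the time, the solution or the point under consideration. The symbol $O(b)$ denotes a quantity whose norm is $\lesssim b$. The vectors $q$ and $x$ stack the $q_i$ and the $x_i$.

### A. Manipulator Dynamics and Kinematics

Manipulator $i$ has joint angles $q_i=[q_{i,1},q_{i,2}]^{\mathrm T}$ and dynamics

$$M_i\ddot q_i+C_i\dot q_i=u_i, \tag{1}$$

where $u_{i,1}=0$ for $i>N_1$, and

$$M_i=\begin{bmatrix}\alpha_{i,1}+\alpha_{i,2}+2\alpha_{i,3}\cos q_{i,2}&\alpha_{i,2}+\alpha_{i,3}\cos q_{i,2}\\ \alpha_{i,2}+\alpha_{i,3}\cos q_{i,2}&\alpha_{i,2}\end{bmatrix},$$

$$C_i=\alpha_{i,3}\sin q_{i,2}\begin{bmatrix}-\dot q_{i,2}&-\dot q_{i,1}-\dot q_{i,2}\\ \dot q_{i,1}&0\end{bmatrix}.$$

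The $\alpha_{i,j}$ are mechanical constants. The mass matrix $M_i$ is positive definite, and uniformly so by periodicity. Since $\dot M_i=C_i+C_i^{\mathrm T}$, equation (1) gives

$$\frac{d}{dt}\Big(\tfrac12\dot q_i^{\mathrm T}M_i\dot q_i\Big)=\dot q_i^{\mathrm T}u_i, \tag{2}$$

$$\frac{d}{dt}(M_i\dot q_i)=u_i-\begin{bmatrix}0\\ \alpha_{i,3}\,\dot q_{i,1}(\dot q_{i,1}+\dot q_{i,2})\sin q_{i,2}\end{bmatrix}. \tag{3}$$

With base $x_{i0}$ and link lengths $L_{i,1},L_{i,2}$, the end-effector is at

$$x_i=x_{i0}+\begin{bmatrix}-L_{i,1}\sin q_{i,1}-L_{i,2}\sin(q_{i,1}+q_{i,2})\\ L_{i,1}\cos q_{i,1}+L_{i,2}\cos(q_{i,1}+q_{i,2})\end{bmatrix}.$$

Its Jacobian matrix is $J_i:=\partial x_i/\partial q_i$.

### B. Properties of the PA Manipulator

**Assumption 1.** $\dot q_i(0)=0$ for every $i>N_1$.

By (3), the first entry of $M_i\dot q_i$ is constant for a PA manipulator. Under Assumption 1 it is zero, so $\dot q_{i,1}=-\mu_i(q_{i,2})\dot q_{i,2}$. Here $\mu_i:=M_{i,12}/M_{i,11}$ is real-analytic and periodic. Integration gives the constraint of [3], [4] in the form

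$$q_{i,1}=\eta_i-\int_0^{q_{i,2}}\mu_i(s)\,ds, \tag{4}$$

with a constant $\eta_i$ set by the initial position. The end-effector therefore moves on a curve parametrized by $q_{i,2}$, with derivative

$$\bar J_i:=J_i\,[-\mu_i(q_{i,2}),\,1]^{\mathrm T}.$$

Fix $\eta=(\eta_i)_{i>N_1}$. Let $\theta\in\mathbb R^n$, $n=2N_1+N_2$, stack the actuated angles, and put $\xi:=\dot\theta$. By (4), $\theta$ determines $q$, and $\|\xi\|\le\|\dot q\|\lesssim\|\xi\|$. Moreover $x=X(\theta)$ for a real-analytic map $X$, which is bounded together with its first two derivatives. The matrix $\partial X/\partial\theta$ is block diagonal, with blocks $J_i$ for $i\le N_1$ and $\bar J_i$ for $i>N_1$. The working space of the group is $\mathcal W:=X(\mathbb R^n)$.

### C. Formation Graph and Control Problem

Let $\mathcal G$ be a graph on $\{1,\dots,N\}$ and let $x^*\in\mathbb R^{2N}$ be a reference position. The error vector $e(x)$ has the entry

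$$\|x_i-x_j\|^2-\|x_i^*-x_j^*\|^2$$

for each edge $\{i,j\}$. The framework $(\mathcal G,x^*)$ is *infinitesimally rigid* if $\partial e/\partial x$ has rank $2N-3$ at $x^*$. Let $\mathcal S$ be the closed set of all rotated and translated copies of $x^*$, and let $\mathcal S_W:=\mathcal S\cap\mathcal W$.

**Problem 2.1** [1]. For an infinitesimally rigid framework, find distributed control laws under which $x(t)\to\mathcal S_W$ and $\dot q(t)\to0$.

As in [1], the sets $\mathcal W$ and $\mathcal S_W$ depend on $\eta$. A local solution of the problem thus concerns initial states near $\mathcal S_W$ with the given $\eta$. Section IV shows that $\eta$ cannot be perturbed in general.

We use two classical lemmas, due to Asimow and Roth [14] and to Łojasiewicz [6], respectively. The second is proved in the Appendix.

**Lemma 2.1.** *If $(\mathcal G,x^*)$ is infinitesimally rigid, then every $y\in\mathcal S$ has a neighborhood in which $e(x)=0$ implies $x\in\mathcal S$.*

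*Proof.* Rigid motions preserve $e$, so some $2N-3$ entries of $e$ have independent gradients at $y$. Near $y$, their common zeros form a three-dimensional manifold. Applying small rigid motions to $y$ defines a three-parameter map into this manifold. It is an immersion, because the $y_i$ are not all equal (otherwise the rank would be zero). By the inverse function theorem, its image contains a neighborhood of $y$ in the manifold. $\square$

**Lemma 2.2.** *If $f$ is real-analytic near $a\in\mathbb R^n$ and $f(a)=0$, then there is $\delta\in(0,\frac12]$ such that $|f|^{1-\delta}\lesssim\|\nabla f\|$ near $a$.*

## III. Distributed Formation Controller and Its Convergence

Put $V:=\frac12\|e\|^2$ and $\hat e_i:=\partial V/\partial x_i$. For gains $K_P,K_D>0$, the controller of [1] is

$$u_i=\begin{cases}-K_PJ_i^{\mathrm T}\hat e_i-K_D\dot q_i,& i\le N_1,\\[2pt] \big[\,0,\ -K_P\bar J_i^{\mathrm T}\hat e_i-K_D\dot q_{i,2}\,\big]^{\mathrm T},& i>N_1.\end{cases} \tag{5}$$

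Define the real-analytic function $P(\theta):=\frac12K_P\|e(X(\theta))\|^2$. By the chain rule, the torques at the actuated joints stack into

$$u=-\nabla P(\theta)-K_D\xi. \tag{6}$$

In addition to Assumption 1, the theorem in [1] requires two conditions on a neighborhood of $\mathcal S_W$:

- **A1.** $J_i$ is invertible for $i\le N_1$.
- **A2.** Both entries of $\bar J_i$ are nonzero for $i>N_1$.

We assume neither of them.

**Theorem 3.1.** *Let $(\mathcal G,x^*)$ be infinitesimally rigid, let $K_P,K_D>0$, and fix $\eta$. Suppose that $X(\theta^*)\in\mathcal S$. For every $r>0$ there is $\rho>0$ with the following property. Each solution of (1), (5) that satisfies Assumption 1, has the given $\eta$, and starts with*

$$\|\theta(0)-\theta^*\|+\|\xi(0)\|<\rho$$

*exists and satisfies $\|\theta(t)-\theta^*\|<r$ for all $t\ge0$. Furthermore, $q(t)$ converges, $\dot q(t)\to0$, and $x(t)$ converges to a point of $\mathcal S_W$. In particular, (5) solves Problem 2.1 locally.*

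*Proof.* By Lemmas 2.1 and 2.2, we may decrease $r$ so that, on the closed ball $\mathcal B$ of radius $r$ about $\theta^*$, the map $X$ sends every zero of $P$ into $\mathcal S$ and

$$P^{1-\delta}\lesssim\|\nabla P\|,\qquad 0<\delta\le\tfrac12. \tag{7}$$

By (2) and (6), the energy $U:=P+\frac12\sum_i\dot q_i^{\mathrm T}M_i\dot q_i$ satisfies $\dot U=-K_D\|\xi\|^2$. Hence $\dot q$ is bounded and the solution exists for all $t\ge0$. Since $U(0)\to0$ as $\rho\to0$, we may assume that $\|\xi(t)\|\le1$ for all $t$.

Let $p$ stack the entries of the momenta $M_i\dot q_i$ at the actuated joints. By (3) and (6),

$$\|p\|\lesssim\|\xi\|,\qquad \dot p=-\nabla P-K_D\xi+O(\|\xi\|^2).$$

Our Lyapunov function is $H:=U+\varepsilon\,p^{\mathrm T}\nabla P$. As $\nabla P$ and $\nabla^2P$ are bounded,

$$\begin{aligned}\dot H&=-K_D\|\xi\|^2-\varepsilon\|\nabla P\|^2-\varepsilon K_D\,\xi^{\mathrm T}\nabla P+\varepsilon\,O(\|\xi\|^2)\\ &\le-K_D\|\xi\|^2-\tfrac{\varepsilon}{2}\|\nabla P\|^2+\varepsilon\,O(\|\xi\|^2),\end{aligned}$$

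where the second line uses Young's inequality. Also $\|\nabla P\|^2\lesssim\|e\|^2\lesssim U$ and $\|p\|^2\lesssim U$. We can therefore fix $\varepsilon>0$, independently of the solution, so that

$$\tfrac12U\le H\le2U,\qquad \sigma^2\lesssim-\dot H,\qquad\text{where }\sigma:=\|\xi\|+\|\nabla P\|. \tag{8}$$

While $\theta\in\mathcal B$, inequality (7) and $\|\xi\|\le1$ give

$$H^{1-\delta}\lesssim P^{1-\delta}+\|\xi\|^{2-2\delta}\lesssim\sigma. \tag{9}$$

If $H>0$, then (8) and (9) yield $\sigma\lesssim-H^{\delta-1}\dot H=-\delta^{-1}\frac{d}{dt}H^\delta$. If $H$ reaches zero, then $U$ and $\sigma$ vanish from that time on. In either case,

$$\int_0^T\sigma\,dt\lesssim U(0)^\delta\qquad\text{whenever }\theta([0,T])\subset\mathcal B. \tag{10}$$

For small $\rho$, this gives $\|\theta(T)-\theta^*\|\le\rho+\int_0^T\sigma\,dt<r/2$. So $\theta$ never reaches the boundary of $\mathcal B$, and (10) holds for all $T$. Thus $\dot\theta$ is integrable, $\theta(t)$ tends to some $\theta_\infty\in\mathcal B$, and $q(t)$ converges by (4).

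By (9), the nonincreasing function $H^{1-\delta}$ is integrable too, so it tends to zero. Hence $U\to0$, which means that $\dot q\to0$ and $P(\theta_\infty)=0$. By the choice of $\mathcal B$, we conclude that $x(t)\to X(\theta_\infty)\in\mathcal S_W$. $\square$

Closeness can also be measured at the end-effectors. For this we take $\theta(0)\in[-\pi,\pi]^n$, which is the convention of [1] for the PA manipulators and loses no generality for the others.

**Corollary 3.1.** *Let $(\mathcal G,x^*)$ be infinitesimally rigid, let $K_P,K_D>0$, and fix $\eta$ with $\mathcal S_W\ne\emptyset$. There is $\rho>0$ such that $x(t)\to\mathcal S_W$ and $\dot q(t)\to0$ for every solution of (1), (5) with this $\eta$ that satisfies Assumption 1, $\theta(0)\in[-\pi,\pi]^n$ and $\operatorname{dist}(x(0),\mathcal S_W)+\|\dot q(0)\|<\rho$.*

*Proof.* Otherwise there are failing initial states for $\rho=1,\frac12,\frac13,\dots$. A subsequence converges to a state $(\theta^*,0)$ with $X(\theta^*)\in\mathcal S$, contradicting Theorem 3.1. $\square$

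*Remark 3.1.* In [1], the working space may be a subset of $X(\mathbb R^n)$. Since $r$ is arbitrary, Theorem 3.1 also applies to such a subset, at every $\theta^*$ with a neighborhood that $X$ maps into it.

*Remark 3.2.* If $\partial(e\circ X)/\partial\theta$ has full row rank at $\theta^*$, then (7) holds with $\delta=\frac12$ by linear algebra, and Lemma 2.2 is not needed. All constants in the proof are then uniform for nearby $\eta$, so the passive angles may be perturbed as well. In this case (8) and (9) give $H\lesssim-\dot H$, and the convergence is exponential.

## IV. Examples

We use one arrangement to examine the step in [1], the role of $\eta$ and the role of analyticity. Let $N=3$ and $N_1=1$, let $\mathcal G$ be complete, and let the desired shape be an equilateral triangle of side $1$. Take the parameters of the simulations in [1], for which $L_{i,1}=L_{i,2}=1.5$ and $(\alpha_{i,1},\alpha_{i,2},\alpha_{i,3})=(3.15,\,0.75,\,1.125)$. For a stretched PA manipulator ($q_{i,2}=0$), we obtain

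$$\bar J_i=-\tfrac{24}{41}\,[\cos q_{i,1},\ \sin q_{i,1}]^{\mathrm T},$$

which is perpendicular to its links. Put $v=[1,1]^{\mathrm T}/\sqrt2$ and $v^\perp=[-1,1]^{\mathrm T}/\sqrt2$. For small $\lambda\ge0$, place the bases at

$$x_{10}=2v^\perp,\qquad x_{30}=-x_{20}=(\tfrac72+\lambda)v.$$

Stretch manipulators 2 and 3 toward each other, so that $x_3=-x_2=(\frac12+\lambda)v$, and put $x_1$ at distance $1$ from both. Then $0<\|x_1-x_{10}\|<3$, so $J_1$ is invertible. The vectors $\bar J_2$ and $\bar J_3$ are nonzero multiples of $v^\perp$. Thus A1 and A2 hold at and near this position.

*Case 1: $\lambda>0$.* Here $\hat e_1=0$, while $\hat e_3=-\hat e_2$ is a nonzero multiple of $v$. All torques in (5) vanish at rest, so this is an equilibrium with $\hat e_2\ne0$. Hence $\bar J_i^{\mathrm T}\hat e_i=0$ and A2 do not imply $\hat e_i=0$, contrary to [1, Eqs. (25)–(28)]. This refutes that step but not the local theorem, since $\mathcal S_W$ is empty here.

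*Case 2: $\lambda=0$.* Now $\|x_2-x_3\|=1$ only if both PA manipulators are stretched toward each other. By (4), this is possible for only countably many $\eta$. For these values, $\mathcal S_W$ is a single point near which A1 and A2 hold. An arbitrarily small change of an initial passive angle can make $\mathcal S_W$ empty. Hence $\eta$ must be fixed in Theorem 3.1, even under A1 and A2.

*Case 3: smooth curves.* In Case 2, replace the two PA curves by

$$s\mapsto-\tfrac12v+sv^\perp,\qquad s\mapsto\big(\tfrac12+\psi(s)\big)v+sv^\perp,$$

where $\psi(s)=\exp(-s^{-2})\,(2+\sin s^{-3})$ and $\psi(0)=0$. These curves are smooth, and A1 and A2 still hold near $s=0$. However, $\psi'$ has nonzero roots $s_k\to0$. At each of them, the segment between the two points with parameter $s_k$ is normal to both curves and longer than $1$. As in Case 1, this gives equilibria with $e\neq0$, and they accumulate at $\mathcal S_W$. So smoothness of the curves, together with A1 and A2, cannot take the place of analyticity.

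## V. Conclusion

We proved local convergence of the controller of [1] to an infinitesimally rigid, reachable shape, for PA manipulators that start at rest on fixed curves. A single bound on the length of the trajectory gives both stability and convergence, without any condition on the Jacobian matrices.

## Appendix: Proof of Lemma 2.2

We use the Weierstrass preparation theorem [15, Sec. 6.1] in the following form. Suppose that $g(y,w)$ is holomorphic near $0\in\mathbb C^k\times\mathbb C$ and $g(0,\cdot)\not\equiv0$. Then, near $0$, $g$ is a unit times a monic polynomial in $w$ whose coefficients are holomorphic in $y$. A *unit* is a holomorphic function that is nonzero at $0$.

Let $\mathbb D$ be the open unit disc. For $0<\varepsilon<1$, call $h:\mathbb D\to\mathbb C$ *$\varepsilon$-steady* if

$$|h(s)-h(0)|\le\varepsilon|h(0)|\qquad\text{for all }s\in\mathbb D.$$

Such a function vanishes everywhere or nowhere. A product of a fixed number of $\varepsilon'$-steady functions is $\varepsilon$-steady if $\varepsilon'$ is small enough. We also note that a connected set covered by $k$ discs of radius $\ell$ has diameter at most $2k\ell$, as one sees by projecting onto a line.

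**Lemma A.1.** *Let $\mathcal F$ be a finite set of functions holomorphic near $0\in\mathbb C\times\mathbb C^n$, and let $0<\varepsilon<1$. There are $c\in(0,\varepsilon]$ and $\delta\in(0,1]$ with the following property. For every $(\tau,z)$ near $0$ there is a holomorphic arc $\gamma(s)=((1+cs)\tau,\zeta(s))$, $s\in\mathbb D$, with $\zeta(0)=z$, such that*

$$\|\gamma(s)-\gamma(0)\|\lesssim|\tau|^\delta \tag{11}$$

*and $g\circ\gamma$ is $\varepsilon$-steady for all $g\in\mathcal F$.*

*Proof.* We use induction on $n$. Discard the zero functions, and write each remaining $g$ as $\tau^kg_1$ with $g_1(0,\cdot)\not\equiv0$. On any arc of the stated form, the factor $\tau$ is $\varepsilon$-steady because $c\le\varepsilon$. By (11), so is any given unit when $(\tau,z)$ is close enough to $0$. Since we may decrease $\varepsilon$, it is enough to treat each factor of $g$ separately. If $n=0$, each $g_1$ is a unit, and we are done with $\delta=1$.

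Let $n\ge1$. Choose linear coordinates $z=(\tilde z,w)$ so that no $g_1$ vanishes identically on the $w$-axis. Each $g_1$ is then a unit times a monic polynomial in $w$. Let $G$ be the product of these polynomials, and let $w_1,\dots,w_d$ be its roots, listed with multiplicity. By adding the function $w$ to $\mathcal F$, we may assume $d\ge1$. It remains to make each factor $w-w_a$ $\varepsilon$-steady.

Put $m=d^2$, $\beta=\varepsilon/(40m)$, and

$$Q(y):=\prod_{a,b=1}^d\big(y-(w_a-w_b)\big).$$

The coefficients of $Q$ are symmetric polynomials in the roots of $G$, so they are holomorphic in $(\tau,\tilde z)$. By induction, there is an arc $\tilde\gamma$ through $(\tau,\tilde z)$ that satisfies (11) and on which these coefficients are $\beta^m$-steady. Write $G_s$ and $Q_s$ for the polynomials at $\tilde\gamma(s)$.

*1) The roots are holomorphic in $s$.* Each coefficient of $Q_s$ vanishes for all $s$ or for none, so the order of $Q_s$ at $y=0$ is constant. This order is the sum of the squared multiplicities of the distinct roots of $G_s$. Roots vary continuously, and the sum would drop if a multiple root split. Hence the multiplicities are locally constant. A root of multiplicity $k$ is a simple root of $\partial_w^{k-1}G_s$, so it is locally holomorphic in $s$. As $\mathbb D$ is simply connected, the roots can be labeled as holomorphic functions $w_a(s)$ on $\mathbb D$. By continuity, each polynomial in the product $G$ keeps the same labels.

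*2) The roots move little.* The roots are bounded and the coefficients of $G$ are Lipschitz near $0$, so

$$\prod_b|w_a(s)-w_b(0)|=\big|(G_0-G_s)(w_a(s))\big|\lesssim|\tau|^\delta.$$

The connected set $w_a(\mathbb D)$ is thus covered by $d$ discs of radius $O(|\tau|^{\delta/d})$, and

$$|w_a(s)-w_a(0)|\lesssim|\tau|^{\delta/d}. \tag{12}$$

*3) Each difference $y(s)=w_a(s)-w_b(s)$ is $(\varepsilon/2)$-steady.* If $y(0)=0$, then $y\equiv0$ by 1), so assume $y(0)\ne0$. Let $y_1,\dots,y_m$ be the roots of $Q_0$. Each coefficient of $Q_0$ is bounded in modulus by the corresponding coefficient of $\prod_k(y+|y_k|)$. Steadiness of the coefficients therefore gives

$$\prod_k|y(s)-y_k|=\big|(Q_0-Q_s)(y(s))\big|\le\beta^m\prod_k\big(|y(s)|+|y_k|\big).$$

So for each $s$ there is a $k$ with $|y(s)-y_k|\le\beta(|y(s)|+|y_k|)$. Since $\beta\le\frac12$, this implies $|y(s)-y_k|\le4\beta|y(s)|$.

If the claim fails, follow a radius of $\mathbb D$ until $|y(s)-y(0)|$ first equals $\frac\varepsilon2|y(0)|$. Up to that point $|y(s)|\le2|y(0)|$, so the path of $y$ is covered by $m$ discs of radius $8\beta|y(0)|$. Its diameter is then at most $16m\beta|y(0)|<\frac\varepsilon2|y(0)|$, a contradiction.

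*4) Follow the nearest root.* Choose $b$ so that $w_b(0)$ is nearest to $w$, and set

$$w(s):=w+w_b(s)-w_b(0),\qquad\gamma(s):=(\tilde\gamma(s),w(s)).$$

By (12), this arc satisfies (11) with exponent $\delta/d$. For every $a$, the functions $w(s)-w_a(s)$ and $w_b(s)-w_a(s)$ differ by a constant. By 3) and the choice of $b$, the change of $w(s)-w_a(s)$ from its value at $s=0$ is at most

$$\tfrac\varepsilon2|w_b(0)-w_a(0)|\le\varepsilon|w-w_a(0)|.$$

Hence every factor $w-w_a$ is $\varepsilon$-steady on $\gamma$. $\square$

*Proof of Lemma 2.2.* Take $a=0$, extend $f$ holomorphically, and apply Lemma A.1 to the single function $f(z)-\tau$ with $\varepsilon=\frac12$. For real $z$ near $0$, take the arc through $(f(z),z)$. The function vanishes at this point, and hence on the whole arc:

$$f(\zeta(s))=(1+cs)f(z).$$

By (11) and Cauchy's estimate, $\|\zeta'(0)\|\lesssim|f(z)|^\delta$. Differentiating at $s=0$ gives

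$$c\,|f(z)|\le\|\nabla f(z)\|\,\|\zeta'(0)\|\lesssim\|\nabla f(z)\|\,|f(z)|^\delta.$$

Since $|f|\le1$ near $0$, we may replace $\delta$ by $\min\{\delta,\frac12\}$. Dividing by $|f(z)|^\delta$ proves the inequality where $f(z)\ne0$, and it is trivial where $f(z)=0$. $\square$
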